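# LIMIT LAWS FOR OPTIMAL VALUES OF LIPSCHITZ STOCHASTIC PROGRAMS UNDER DEPENDENT SAMPLING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a central limit theorem for pointwise estimators passes to the optimal value of a sample average approximation built from dependent samples. Homem-de-Mello showed that it does for finite problems and for piecewise linear problems with finitely many scenarios. We treat Lipschitz problems on compact sets, convex or not, with any set of optimal solutions. Suppose that the difference of the objective values at $x$ and $y$ is estimated with $L^p$ error $O(\sigma_N\|x-y\|^\beta)$, and that $O(\varepsilon^{-d})$ balls of radius $\varepsilon$ cover the $\varepsilon$-optimal set. If $\beta p>d$, the error of the optimal value equals the least pointwise error over the optimal solutions, up to $o_P(\sigma_N)$. The threshold is sharp for every Lipschitz objective that has a unique minimizer and attains the exponent $d$: if $\beta p\le d$, the conclusion fails for some integrand and sampling scheme. For $\beta p<d$ we find the exact worst-case rate. For convex integrands, continuity in probability of the scaled errors replaces the moment condition. We then prove a functional central limit theorem for scrambled $(0,m,s)$-nets in base $b\ge\max\{s,2\}$, assuming that the mixed derivatives of the integrand are Hölder continuous uniformly in the decision. It gives the limit law of the optimal value at rate $[(\log N)^{s-1}/N^3]^{1/2}$ for continuous decisions and multiple solutions.

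**Key words.** Stochastic optimization, sample average approximation, central limit theorem, near-optimality dimension, scrambled nets, Latin Hypercube sampling.

## 1. Introduction

We study the stochastic program

$$\min_{x\in X}\{g(x):=\mathbb E[G(x,\xi)]\},\tag{1.1}$$

where $X\subset\mathbb R^n$ is compact, $\xi$ is a random vector in $\mathbb R^s$, and each $G(x,\xi)$ is integrable. Its sample average approximation is

$$\min_{x\in X}\Big\{\hat g_N(x):=\frac1N\sum_{i=1}^N G(x,\xi^i)\Big\}.\tag{1.2}$$

Each $\xi^i$ has the law of $\xi$. The joint law of the sample is arbitrary and may change with $N$. Write $\nu^*$ and $S^*$ for the optimal value and solution set of (1.1). Write $\hat\nu_N$ and $\hat x_N$ for the optimal value and a measurable solution of (1.2). The pointwise error is $Z_N(x):=\hat g_N(x)-g(x)$.

For independent samples, Shapiro [21] derived the limit law of $\hat\nu_N$ from a central limit theorem (CLT) for $Z_N$ in the space $C(X)$. For schemes such as Latin Hypercube Sampling (LHS) and randomized Quasi-Monte Carlo (RQMC), the classical limit theorems concern fixed integrands [11, 15]. Homem-de-Mello [8, Theorem 2.10] proved that pointwise information suffices in two cases: when $X$ is finite, and when the problem is polyhedral and piecewise linear and $\xi$ has finite support. His RQMC limit theorem [8, Theorem 3.4] also needs smoothness in $\xi$, so in effect it covers only finite $X$ and a unique solution. He asked whether a functional CLT holds under RQMC, and what happens with several optimal solutions.

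Later work has gone in other directions. Melnikov and Milz [13] prove consistency under RQMC for risk-averse problems. Heitsch, Leövey and Römisch [6] study QMC error bounds for two-stage integrands. Nguyen, Westerhout and Guo [14] obtain limit laws for optimal values without continuity, but start from weak convergence of the whole error process. For convex criteria, the methods of Hjort and Pollard [7] and Brunel [2] avoid functional limit theorems by expanding the objective around its minimizer.

This paper removes the finiteness and piecewise linearity assumptions from the transfer theorem of [8], and determines what must replace them.

* **Lipschitz problems.** Theorem 2.1 proves the transfer when $\beta p>d$. Here $\beta$ and $p$ describe the error in estimating one difference $g(x)-g(y)$, and $d\le n$ measures the size of the near-optimal sets. A functional limit theorem is not assumed, and may be false.
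* **Sharpness.** Theorem 2.3 gives a counterexample for $\beta p\le d$, for every Lipschitz $g$ that has a unique minimizer and attains the exponent $d$. For instance, with $\beta=1$, $p=2$ and a nondegenerate interior minimum, the transfer is guaranteed exactly when $n\le3$.
* **Convex problems.** If the Lipschitz integrand is convex, Theorem 2.4 needs only continuity in probability of the scaled errors along deterministic sequences.
* **RQMC.** Theorem 3.2 answers both questions of [8] for scrambled $(0,m,s)$-nets, when the smoothness condition holds uniformly on $X$. An example shows that smoothness at the optimal solution alone is not enough.

The exponent $d$ is the zooming, or near-optimality, dimension of the bandit literature [4, 9]. The proof of Theorem 2.1 is Kolmogorov's chaining argument (see [23]), run on nets of sets that shrink with the mesh.

Section 2 contains the general theorems. Section 3 treats LHS and RQMC, Section 4 treats two-stage programs, and Section 5 concludes.

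## 2. Rates of convergence

Throughout, $\sigma_N>0$ is a deterministic sequence tending to zero, and $N$ may run through any infinite set of integers. The letter $C$ denotes constants that do not depend on $N$. We use two basic assumptions, essentially those of [8].

**Assumption A1:** $Z_N(x)\to0$ in probability for each $x\in X$.

**Assumption A2:** There is an integrable $L(\xi)$ such that, almost surely, $|G(x,\xi)-G(y,\xi)|\le L(\xi)\|x-y\|$ for all $x,y\in X$.

Under A2, $Z_N$ is Lipschitz with constant $\Lambda_N:=N^{-1}\sum_iL(\xi^i)+\mathbb E L$, and $\mathbb E\Lambda_N=2\mathbb EL$. Applying A1 on finite nets of $X$ gives $\sup_X|Z_N|\to0$ in probability. Hence

$$g(\hat x_N)\to\nu^*\quad\text{and}\quad \operatorname{dist}(\hat x_N,S^*)\to0\quad\text{in probability.}\tag{2.1}$$

Let $X_\varepsilon:=\{x\in X:g(x)\le\nu^*+\varepsilon\}$. By compactness, $\sup_{x\in X_\varepsilon}\operatorname{dist}(x,S^*)\to0$ as $\varepsilon\downarrow0$.

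### 2.1. The Lipschitz case

Fix $\varepsilon_0>0$. Our condition on the sampling scheme involves one scalar estimator at a time.

**Assumption B1:** $Z_N(x^*)=O_P(\sigma_N)$ for some $x^*\in S^*$. There are $\beta\in(0,1]$ and $p>0$ such that, for all $N$, all $x,y\in X_{\varepsilon_0}$ and all $\lambda>0$,

$$P\big(|Z_N(x)-Z_N(y)|>\lambda\sigma_N\|x-y\|^\beta\big)\le C\lambda^{-p}.\tag{2.2}$$

By Markov's inequality, (2.2) follows from $\|Z_N(x)-Z_N(y)\|_p\le C\sigma_N\|x-y\|^\beta$.

Let $\mathcal N(\varepsilon)$ be the least number of closed balls of radius $\varepsilon$ that cover $X_\varepsilon$.

**Assumption C1:** For some $d\ge0$, we have $\mathcal N(\varepsilon)\le C\varepsilon^{-d}$ whenever $0<\varepsilon\le\varepsilon_0$.

This always holds with $d=n$, and it holds with $d=0$ if $X$ is finite. If $g(x)-\nu^*\ge c\|x-x^*\|^\kappa$ with $c>0$ and $\kappa\ge1$, it holds with $d=n(1-1/\kappa)$.

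**THEOREM 2.1.** *Suppose that Assumptions A1, A2, B1 and C1 hold.*

*1. If $\beta p>d$, then*

$$\hat\nu_N-\nu^*=\min_{x\in S^*}Z_N(x)+o_P(\sigma_N).\tag{2.3}$$

*Moreover, $g(\hat x_N)-\nu^*=o_P(\sigma_N)$, and $\{Z_N/\sigma_N\}$ is tight in $C(S^*)$. If the finite-dimensional distributions of $Z_N/\sigma_N$ on $S^*$ converge, their limits are those of a continuous process $Y$, and*

$$\frac{\hat\nu_N-\nu^*}{\sigma_N}\xrightarrow{d}\min_{x\in S^*}Y(x).\tag{2.4}$$

*In particular, if $S^*=\{x^*\}$, a CLT for $\hat g_N(x^*)$ at scale $\sigma_N$ implies the same CLT for $\hat\nu_N$.*

*2. If $\beta p<d$, then $\hat\nu_N-\nu^*=O_P\big(\sigma_N^{\,p/(p+d-\beta p)}\big)$.*

We first isolate the chaining step. Put $\varepsilon_j:=2^{-j}\varepsilon_0$.

**LEMMA 2.2.** *Suppose that B1 and C1 hold, and let $\eta\in(0,1]$. For $j\ge0$ there are maps $x\mapsto x^{(j)}$ of $X_{\varepsilon_j}$ into itself with $\|x^{(j)}-x\|\le\eta\varepsilon_j$, and random variables $D_j\ge0$ depending on $N$, with two properties. First,*

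$$P(D_j>\lambda\sigma_N)\le C_\eta\,2^{j(d-\beta p)}\lambda^{-p}\quad\text{for all }\lambda>0.\tag{2.5}$$

*Second, let $x\in X_{\varepsilon_j}$, $y\in X_{\varepsilon_k}$ and $0\le i\le\min\{j,k\}$. If $i=0$ or $\|x-y\|\le\varepsilon_i$, then*

$$|Z_N(x^{(j)})-Z_N(y^{(k)})|\le3\sum_{l=i}^{\max\{j,k\}}D_l.\tag{2.6}$$

*Proof.* Let $T_j$ be a maximal subset of $X_{\varepsilon_j}$ whose points are more than $\eta\varepsilon_j$ apart. Let $x^{(j)}$ be a point of $T_j$ nearest to $x$. Comparing volumes gives $|T_j|\le(3/\eta)^n\mathcal N(\varepsilon_j)$.

Call $(u,v)\in T_j\times(T_j\cup T_{j+1})$ a link of level $j$ if $j=0$ or $\|u-v\|\le3\varepsilon_j$. By separation, each $u$ belongs to a bounded number of links of level $j$. So there are at most $C_\eta2^{jd}$ such links, each of length at most $C2^{-j}$. Let $D_j$ be the largest value of $|Z_N(u)-Z_N(v)|$ over them. A union bound in (2.2) gives (2.5).

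The pairs $(x^{(l)},x^{(l+1)})$ for $l<j$ and $(y^{(l)},y^{(l+1)})$ for $l<k$ are links of level $l$. The pair $(x^{(i)},y^{(i)})$ is a link of level $i$. The triangle inequality gives (2.6). $\square$

*Proof of Theorem 2.1.* Fix $\delta>0$. Choose $\eta\in(0,1]$ such that $P(\eta\Lambda_N>1/4)\le\delta$ for all $N$. We work on the event where $\eta\Lambda_N\le1/4$ and $\hat x_N\in X_{\varepsilon_0}$. By (2.1), its probability is at least $1-\delta-o(1)$. On this event,

$$|Z_N(x)-Z_N(x^{(j)})|\le\varepsilon_j/4\quad\text{for }x\in X_{\varepsilon_j}.\tag{2.7}$$

Let $\Delta_N:=g(\hat x_N)-\nu^*$. If $\varepsilon_{j+1}<\Delta_N\le\varepsilon_j$, then (2.7) yields

$$\hat\nu_N-\nu^*=\Delta_N+Z_N(\hat x_N)\ge\tfrac12\Delta_N+Z_N(\hat x_N^{(j)}).\tag{2.8}$$

*Part 1.* Fix $0<\gamma<\beta-d/p$. By (2.5),

$$P\big(D_l>\lambda\sigma_N2^{-\gamma l}\text{ for some }l\big)\le C_\eta\lambda^{-p}\sum_{l\ge0}2^{l(d-\beta p+\gamma p)}.$$

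This is at most $\delta$ for large $\lambda$. We discard that event as well. Let $y\in S^*$ and send $k\to\infty$ in (2.6). For a constant $K$ independent of $N,i,j$, we obtain

$$|Z_N(x^{(j)})-Z_N(y)|\le K\sigma_N2^{-\gamma i}\tag{2.9}$$

whenever $x\in X_{\varepsilon_j}$, $i\le j$, and either $i=0$ or $\|x-y\|\le\varepsilon_i$.

Put $\mu_N:=\min_{S^*}Z_N$, and take $y\in S^*$ nearest to $\hat x_N$. Then (2.8) and (2.9) give

$$\mu_N\ \ge\ \hat\nu_N-\nu^*\ \ge\ \mu_N+\tfrac12\Delta_N-K\sigma_N2^{-\gamma i}.\tag{2.10}$$

This is valid for $i=0$, and for every $i$ such that $\Delta_N\le\varepsilon_i$ and $\operatorname{dist}(\hat x_N,S^*)\le\varepsilon_i$. It holds trivially if $\Delta_N=0$.

The case $i=0$ shows that $\hat x_N\in X_{2K\sigma_N}$. These sets shrink to $S^*$, so any fixed $i$ is admissible once $N$ exceeds a deterministic bound. As $i$ and $\delta$ are arbitrary, (2.10) proves (2.3) and $\Delta_N=o_P(\sigma_N)$.

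Inequality (2.9) does not involve $\hat x_N$. Taking $x\in S^*$ and $j\to\infty$ in it gives a fixed modulus of continuity for $Z_N/\sigma_N$ on $S^*$, with probability at least $1-2\delta$. Since $Z_N(x^*)=O_P(\sigma_N)$, the Arzelà–Ascoli theorem gives tightness. Convergence of finite-dimensional distributions then implies convergence in $C(S^*)$, and (2.4) follows from (2.3).

*Part 2.* Put $a:=d/p-\beta>0$. Let $J$ be the least nonnegative integer with $2^{-J(1+a)}\le\sigma_N$. By (2.5),

$$P\big(D_l>\lambda\sigma_N2^{a(l+J)/2}\text{ for some }l\le J\big)\le C_\eta\lambda^{-p}\sum_{l\le J}2^{ap(l-J)/2}.$$

This is at most $\delta$ for large $\lambda$, uniformly in $J$. Outside that event, $\sum_{l\le J}D_l\le C\sigma_N2^{aJ}\le C'2^{-J}$.

Use (2.7) if $\Delta_N\le\varepsilon_J$, and (2.8) otherwise. In both cases $\hat\nu_N-\nu^*\ge Z_N(\hat x_N^{(j)})-\varepsilon_J/4$ for some $j\le J$. Apply (2.6) with $y=x^*$, $k=J$ and $i=0$, and then (2.7) at $x^*$. This gives

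$$Z_N(x^*)\ge\hat\nu_N-\nu^*\ge Z_N(x^*)-C2^{-J}.$$

Finally, $2^{-J}\le\sigma_N^{1/(1+a)}$ and $1/(1+a)=p/(p+d-\beta p)$. $\square$

If $X$ is finite and $S^*=\{x^*\}$, then $X_{\varepsilon_0}=\{x^*\}$ for small $\varepsilon_0$, and (2.2) is vacuous. We recover the CLT of [8, Theorem 2.10] for finite problems.

### 2.2. Sharpness of the threshold

The next theorem shows that Theorem 2.1 cannot be improved even for a single prescribed objective with a unique minimizer.

**THEOREM 2.3.** *Let $g$ be Lipschitz on the compact set $X$, with a unique minimizer $x^*$. Let $\beta\in(0,1]$, $p>0$ and $d\ge\beta p$, and suppose that $\limsup_{\varepsilon\downarrow0}\varepsilon^d\mathcal N(\varepsilon)>0$. Take $\xi$ uniform on $[0,1]$ and $\sigma_N=N^{-1/2}$. There are a bounded integrand $G$ with mean $g$ and a sampling scheme with the following properties.*

*1. Assumptions A1, A2 and B1 hold, with $L$ constant. For every $x\in X$, $\sqrt N Z_N(x)$ has a nondegenerate normal limit.*

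*2. For infinitely many $N$,*

$$P\big(\hat\nu_N\le\hat g_N(x^*)-\sigma_N^{\,p/(p+d-\beta p)}\big)\ge\tfrac12.\tag{2.11}$$

*Both (2.3) and (2.4) fail.*

*3. If $\beta=1$ and $p\ge2$, there is an i.i.d. uniform sample $\zeta^1,\dots,\zeta^N$ such that, for every $\varphi\in L^2[0,1]$,*

$$N^{-1/2}\sum_{i=1}^N\big[\varphi(\xi^i)-\varphi(\zeta^i)\big]\to0\quad\text{in }L^2.$$

*Proof.* Take a maximal subset of $X_\varepsilon$ whose points are more than $4\varepsilon$ apart. It has at least $9^{-n}\mathcal N(\varepsilon)$ points, because $9^n$ balls of radius $\varepsilon$ suffice to cover a ball of radius $4\varepsilon$. The closed balls of radius $2\varepsilon$ around these points are disjoint. Discard the one that contains $x^*$, if there is one.

Since $X_\varepsilon$ shrinks to $x^*$, we can repeat this along a rapidly decreasing sequence $e_l\downarrow0$, with $e_1\le1$, so that all retained balls are disjoint and generation $l$ has at least $ce_l^{-d}$ of them, where $c>0$. Number the centers $x_1,x_2,\dots$ by generation, and let $I_l$ index generation $l$. Define

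$$\psi_k(x):=(2e_l-\|x-x_k\|)_+\quad(k\in I_l),$$

$$G(x,\xi):=g(x)+r_0(\xi)+\sum_{k\ge1}r_k(\xi)\psi_k(x).$$

Here $r_0,r_1,\dots$ are the independent signs given by the binary digits of $\xi$. At each $x$ at most one $\psi_k$ is nonzero. So $G$ is bounded, has mean $g$, and satisfies A2 with constant $L$.

Put $a:=d/p-\beta\ge0$ and $N_l:=\lceil e_l^{-2(1+a)}\rceil$. We may assume that $N_l$ is strictly increasing. Start from an i.i.d. uniform sample $\zeta^i$. If $N\notin\{N_l\}$, set $\xi^i=\zeta^i$. If $N=N_l$, independently draw a uniform index $\theta\in I_l$ and a uniform sign $\tau$. Obtain $\xi^i$ from $\zeta^i$ by overwriting one digit so that $r_\theta(\xi^i)=\tau$. Each $\xi^i$ is uniform.

Let $Z_N^0$ be the error process of the i.i.d. sample, and let $\bar r_k$ be the average of $r_k$ over that sample. For $N=N_l$,

$$Z_N=Z_N^0+(\tau-\bar r_\theta)\psi_\theta.$$

At a fixed $x$ the last term vanishes for large $l$. This gives A1 and the pointwise CLT.

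An increment of $Z_N^0$ involves at most two of the averages $\bar r_k$. Khintchine's inequality bounds its $L^p$ norm by $C\sigma_N\|x-y\|\le C'\sigma_N\|x-y\|^\beta$. The increment of the last term is nonzero with probability at most $2/|I_l|$. Its size is at most

$$2\min\{\|x-y\|,2e_l\}\le4\|x-y\|^\beta e_l^{1-\beta}.$$

Its $p$th moment is therefore at most $C\|x-y\|^{\beta p}e_l^{p(1+a)}\le C'\sigma_N^p\|x-y\|^{\beta p}$. This proves part 1.

If $N=N_l$ and $\tau=-1$, then

$$\hat g_N(x_\theta)-\hat g_N(x^*)=g(x_\theta)-\nu^*-2e_l\le-e_l\le-\sigma_N^{1/(1+a)}.$$

This proves (2.11). In particular, along $N_l$,

$$\sqrt N(\hat\nu_N-\nu^*)\le\sqrt N\,\bar r_0-\mathbf 1\{\tau=-1\}.$$

Since $\tau$ is independent of $\bar r_0=Z_N(x^*)$, the left side cannot have the standard normal limit. This proves part 2.

For part 3, we have $N_l=\lceil e_l^{-2d/p}\rceil\le C|I_l|$. Given $(\theta,\tau)$, the summands are i.i.d. with mean $\tau\int\varphi r_\theta$. So the second moment in question is at most

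$$\mathbb E\big[(\varphi(\xi^1)-\varphi(\zeta^1))^2\big]+\frac{N_l}{|I_l|}\sum_{k\in I_l}\Big(\int\varphi r_k\Big)^2.$$

The first term tends to zero because functions of finitely many digits are dense in $L^2$. The second tends to zero by Bessel's inequality. $\square$

Suppose that $x^*$ is interior and $g(x)-\nu^*$ is comparable to $\|x-x^*\|^2$. Then $\mathcal N(\varepsilon)$ has order $\varepsilon^{-n/2}$. With $\beta=1$ and $p=2$, the CLT therefore transfers for $n\le3$. For $n\ge4$ it can fail, even under a scheme that is asymptotically equivalent to Monte Carlo on every fixed square-integrable function.

In that counterexample $Z_N/\sigma_N$ is not tight in $C(X)$, since it changes by at least $2$ between $x^*$ and $x_\theta$. Now add a deterministic function to $G$ so that the objective becomes $\|x-x^*\|$. This leaves $Z_N$ unchanged and makes $d=0$. Hence Theorem 2.1 does cover cases in which no functional limit theorem holds.

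### 2.3. The convex case

The counterexamples use narrow dips in the integrand. Convexity excludes such dips, and the threshold disappears.

**Assumption C2:** $X$ is convex, and $G(\cdot,\xi)$ is convex almost surely.

**Assumption B2:** $Z_N(x_N)-Z_N(x^*)=o_P(\sigma_N)$ for every $x^*\in S^*$ and every deterministic sequence $x_N\to x^*$ in $X$ with $g(x_N)-\nu^*=O(\sigma_N)$.

Assumption B1 implies B2, whatever the values of $\beta$ and $p$.

**THEOREM 2.4.** *Suppose that Assumptions A1, A2, B2 and C2 hold. Then (2.3) holds. If the finite-dimensional distributions of $Z_N/\sigma_N$ on $S^*$ converge, then (2.4) holds with a random affine function $Y$.*

The proof uses a bounded number of test points. Comparing convex functions at selected points is an idea from bandit convex optimization [1, 3, 10]. In particular, Lattimore [10] tests on boundaries of level sets, as we do below.

**LEMMA 2.5.** *Suppose that A2 and C2 hold, and let $0<\eta<1/3$. There is a number $M=M(n,\eta)$ with the following property. For each $\varepsilon>0$ there is a set $T\subset X_\varepsilon$ of at most $M$ points such that every convex $f:X\to\mathbb R$ with $\max_T|f-g|\le\eta\varepsilon$ satisfies $\inf_Xf\ge\nu^*-4\eta\varepsilon$.*

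*Proof.* The case where $X$ is a point is trivial. Otherwise pass to the affine hull of $X$, so that $X_\varepsilon$ has nonempty interior. Normalize so that $\nu^*=0$ and $0\in S^*$. By John's theorem, after a linear change of variables,

$$B(c_0,1)\subset X_\varepsilon\subset B(c_0,n).$$

Put $c:=\eta c_0$ and $r:=\eta/\sqrt n$. Let $T$ consist of three sets:

* the $2n$ points obtained by moving $c$ by $\pm\eta$ along a coordinate axis;
* a maximal $r/2$-separated subset of $X_\varepsilon$;
* a maximal $r/2$-separated subset of $\{x\in X:g(x)=\varepsilon\}$.

The size of $T$ is bounded in terms of $n$ and $\eta$. The first $2n$ points lie in $\eta X_\varepsilon$, where $g\le\eta\varepsilon$. Their convex hull contains $B(c,r)$, so $f\le2\eta\varepsilon$ on $B(c,r)$.

Let $z\in X$. Suppose first that $(c+z)/2\in X_\varepsilon$. Some $y\in T$ lies within $r/2$ of this point, so $y=(w+z)/2$ with $w\in B(c,r)$. Then $-\eta\varepsilon\le f(y)\le\eta\varepsilon+f(z)/2$, which gives $f(z)\ge-4\eta\varepsilon$.

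Otherwise $g((1-\lambda)c+\lambda z)=\varepsilon$ for some $\lambda\in(0,1/2]$. Some $y\in T$ with $g(y)=\varepsilon$ lies within $r/2$ of this point. Thus $y=(1-\lambda)w+\lambda z$ with $w\in B(c,r)$. Then $(1-\eta)\varepsilon\le f(y)\le2\eta\varepsilon+\lambda f(z)$, which forces $f(z)>0$. $\square$

*Proof of Theorem 2.4.* On $S^*$, the function $Z_N=\hat g_N-\nu^*$ is convex and has mean zero. For $x,y\in S^*$, the nonnegative variable $Z_N(x)+Z_N(y)-2Z_N((x+y)/2)$ therefore vanishes almost surely. By continuity, $Z_N$ is almost surely affine on $S^*$. Let $A_N$ be its affine extension to $\mathbb R^n$ that is constant in directions orthogonal to the affine hull of $S^*$.

For $x,y\in S^*$, apply B2 to $x_N=x+\lambda_N(y-x)$. It gives $\lambda_N(Z_N(y)-Z_N(x))=o_P(\sigma_N)$ for every positive sequence $\lambda_N\to0$. Hence $Z_N(y)-Z_N(x)=O_P(\sigma_N)$, and $\nabla A_N=O_P(\sigma_N)$.

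We claim that, for each $\eta>0$,

$$\sup_{x\in X_{\sigma_N}}P\big(|Z_N(x)-A_N(x)|>\eta\sigma_N\big)\to0.$$

If not, the probability stays away from zero along a subsequence of points $x_N\in X_{\sigma_N}$ converging to some $x^*\in S^*$. Set $x_N=x^*$ off the subsequence. Then

$$Z_N(x_N)-A_N(x_N)=[Z_N(x_N)-Z_N(x^*)]+[A_N(x^*)-A_N(x_N)]=o_P(\sigma_N),$$

a contradiction.

Apply Lemma 2.5 with $\varepsilon=\sigma_N$ to the convex function $\hat g_N-A_N$. A union bound over $T$ shows that its minimum is at least $\nu^*-4\eta\sigma_N$ with probability tending to one. Since $\eta$ is arbitrary,

$$\hat\nu_N-\nu^*\ge A_N(\hat x_N)-o_P(\sigma_N)\ge\min_{S^*}Z_N-\|\nabla A_N\|\operatorname{dist}(\hat x_N,S^*)-o_P(\sigma_N).$$

Together with (2.1) and the bound $\hat\nu_N-\nu^*\le\min_{S^*}Z_N$, this proves (2.3). Finally, $\min_{S^*}Z_N/\sigma_N$ is a fixed continuous function of the values of $Z_N/\sigma_N$ at an affine basis chosen in $S^*$. This proves (2.4). $\square$

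Consider a convex piecewise linear problem on a polytope, with finitely many scenarios and a unique solution. The objective grows linearly away from $x^*$, and under A1 the Lipschitz constant of $Z_N$ tends to zero in probability. So B2 holds, and we recover the CLT of [8] for these problems.

Because sample averages are linear in the integrand, B2 often follows from purely pointwise statements. Write

$$\mathcal E_N\varphi:=\frac1N\sum_{i=1}^N\varphi(\xi^i)-\mathbb E\varphi(\xi).$$

**COROLLARY 2.6.** *Suppose that A2 and C2 hold. Let $\mathcal B$ be a Banach space of functions that embeds continuously in $L^1$ of the law of $\xi$, and let $x\mapsto G(x,\cdot)$ be continuous from $X$ into $\mathcal B$. Suppose that $\mathcal E_N\varphi/\sigma_N$ has a normal limit, possibly degenerate, for each $\varphi\in\mathcal B$. Then (2.4) holds with a Gaussian process $Y$.*

*Proof.* Realize all samples on one probability space. The maps $\mathcal E_N/\sigma_N$ are linear and continuous from $\mathcal B$ into the space of random variables with the topology of convergence in probability. They are pointwise bounded, so they are equicontinuous by the Banach–Steinhaus theorem [20, Theorem 2.6]. This gives B2, and A1 is immediate. The Cramér–Wold device gives the finite-dimensional limits. $\square$

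## 3. Applications

Write $\xi=\Psi(U)$ with $U$ uniform on $[0,1]^s$, and put $\varphi_x:=G(x,\Psi(\cdot))$. The schemes below produce points $U^i$, and $\xi^i=\Psi(U^i)$. We now let $\mathcal E_N$ act on functions on the cube, so that $Z_N(x)=\mathcal E_N\varphi_x$.

We verify B1 by standard martingale arguments. The tool is the following inequality of Rio [19]. If $p\ge2$ and the partial sums of $W_0,W_1,\dots,W_k$ form a martingale, then

$$\Big\|\sum_lW_l\Big\|_p^2\le(p-1)\sum_l\|W_l\|_p^2.\tag{3.1}$$

### 3.1. Latin Hypercube Sampling

Here $U^i_j=(\pi_j(i)-V_{ij})/N$. The $\pi_j$ are uniform permutations of $\{1,\dots,N\}$, the $V_{ij}$ are uniform on $[0,1]$, and all are independent. Let $R\varphi$ be the residual of $\varphi$ after $L^2$ projection onto sums of functions of one variable. For bounded $\varphi$, the results of Owen [15] and Stein [22] give

$$\sqrt N\,\mathcal E_N\varphi\xrightarrow{d}\operatorname{Normal}(0,\|R\varphi\|_2^2).\tag{3.2}$$

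**THEOREM 3.1.** *Suppose that A2 holds and $\mathbb E[G(x,\xi)^2]<\infty$ for all $x\in X$. Suppose also that one of the following holds:*

*(a) Assumption C1 holds, and $\mathbb E[L^p]<\infty$ for some $p\ge2$ with $p>d$;*

*(b) Assumption C2 holds, and $\mathbb E[L^2]<\infty$.*

*Then, under LHS, $\sqrt N(\hat\nu_N-\nu^*)\xrightarrow{d}\min_{S^*}Y$. Here $Y$ is a centered continuous Gaussian process on $S^*$ with covariance $\int R\varphi_x\,R\varphi_y$.*

*Proof.* We first show that, for $p\ge2$,

$$\|\mathcal E_N\varphi\|_p^2\le20(p-1)s\,N^{-1}\|\varphi\|_p^2.\tag{3.3}$$

Let $S:=\sum_i\varphi(U^i)$. Reveal the variables $\pi_j(i)$, in increasing order of $i$ for each $j$, and then the $V_{ij}$, one at a time. Each martingale difference is a conditional expectation of $S-S'$, where $S'$ is computed from a modified sample.

For $V_{ij}$, resample that variable. For $\pi_j(i)$, follow Maurey [12] and exchange $\pi_j(i)$ with $\pi_j(I)$, where $I$ is independent and uniform on $\{i,\dots,N\}$. In either case, the modified sample has, given the current information, the conditional law of the original sample given the previous information.

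The first modification changes one point and the second at most two. Every point involved is uniform on the cube. The differences thus have $L^p$ norms at most $2\|\varphi\|_p$ and $4\|\varphi\|_p$ respectively. There are $Ns$ of each kind, so (3.1) gives (3.3).

By (3.3) with $p=2$ and the density of bounded functions, (3.2) extends to all $\varphi\in L^2$. This gives A1 and, by the Cramér–Wold device, the finite-dimensional limits. Applying (3.3) to $\varphi_x-\varphi_y$ gives B1 with $\beta=1$ and $\sigma_N=N^{-1/2}$, where $p=2$ in case (b). Use Theorem 2.1 in case (a) and Theorem 2.4 in case (b). $\square$

### 3.2. Randomized Quasi-Monte Carlo

An elementary interval in base $b\ge2$ is a product of intervals $[a_jb^{-k_j},(a_j+1)b^{-k_j})\subset[0,1)$, with nonnegative integers $a_j,k_j$. A $(t,m,s)$-net is a set of $N=b^m$ points with exactly $b^t$ points in each elementary interval of volume $b^{t-m}$.

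Owen's scrambling [16] attaches an independent uniform permutation $\pi_{j,c}$ of the digits to every coordinate $j$ and every finite digit string $c$. It applies $\pi_{j,c}$ to any digit of coordinate $j$ that is preceded by the string $c$. Each scrambled point is uniform, and the scrambled set is almost surely a $(t,m,s)$-net.

We fix $b,t,s$ and let $m\to\infty$. Define

$$\sigma_N^2:=\frac{[(1-b^{-2})(b^2+b+1)]^{s-1}}{12^s\,(s-1)!}\cdot\frac{m^{s-1}}{N^3}.\tag{3.4}$$

For $v\subset\{1,\dots,s\}$ let $\partial^v:=\prod_{j\in v}\partial/\partial u_j$. Write $\partial^{1:s}$ when $v$ is the full set.

**Assumption D1:** There are $B<\infty$ and $\alpha\in(0,1]$ such that, for all $x\in X$ and all $v$, the derivative $\partial^v\varphi_x$ exists and satisfies $|\partial^v\varphi_x(u)-\partial^v\varphi_x(u')|\le B\|u-u'\|^\alpha$ on $[0,1]^s$.

**THEOREM 3.2.** *Suppose that A2 and D1 hold and that the sample is a scrambled $(t,m,s)$-net.*

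*1. The sequence $\{Z_N/\sigma_N\}$ is tight in $C(X)$, and (2.3) holds. In particular, $\hat\nu_N-\nu^*=O_P(\sigma_N)$. Also, $g(\hat x_N)-\nu^*=o_P(\sigma_N)$.*

*2. If $t=0$ and $b\ge\max\{s,2\}$, then $Z_N/\sigma_N$ converges in distribution in $C(X)$ to a centered Gaussian process $Y$ with*

$$\mathbb E[Y(x)Y(y)]=\int_{[0,1]^s}\partial^{1:s}\varphi_x\;\partial^{1:s}\varphi_y\,du,$$

*and $(\hat\nu_N-\nu^*)/\sigma_N\xrightarrow{d}\min_{S^*}Y$.*

The pointwise facts that we need are collected in a lemma. Let $\mathcal B$ be the space of functions on $[0,1]^s$ with continuous derivatives $\partial^v\varphi$, normed by $\|\varphi\|_{\mathcal B}:=\max_v\sup|\partial^v\varphi|$.

Let $M_{j,l}$ average a function in $u_j$ over the $b$-adic intervals of length $b^{-l}$, and set $M_{j,-1}:=0$. For $k\in\{0,1,\dots\}^s$ put $|k|:=\sum_jk_j$ and

$$\varphi_{[k]}:=\prod_{j=1}^s(M_{j,k_j}-M_{j,k_j-1})\varphi.$$

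These are the orthogonal Haar components used by Owen [17, 18].

**LEMMA 3.3.** *Let $2\le p<\infty$. For a scrambled $(t,m,s)$-net and $\varphi\in L^p$,*

$$\|\mathcal E_N\varphi\|_p^2\le\frac{(p-1)^sb^{s+t}}{N}\sum_{|k|>m-t}\|\varphi_{[k]}\|_p^2.\tag{3.5}$$

*For $\varphi\in\mathcal B$, we have $\|\mathcal E_N\varphi\|_p\le C_p\sigma_N\|\varphi\|_{\mathcal B}$. If also $t=0$ and $b\ge\max\{s,2\}$, then*

$$\mathcal E_N\varphi/\sigma_N\xrightarrow{d}\operatorname{Normal}(0,\|\partial^{1:s}\varphi\|_2^2).\tag{3.6}$$

*Proof.* The sums of $\varphi_{[k]}$ over $k\in\{0,\dots,K\}^s$ converge to $\varphi$ in $L^p$, and $\mathcal E_N$ is bounded on $L^p$. For (3.5) we may therefore assume that only finitely many components are nonzero. The net integrates $\varphi_{[k]}$ exactly when $|k|\le m-t$, and the remaining components have integral zero. So

$$N\mathcal E_N\varphi=\sum_{|k|>m-t}\sum_i\varphi_{[k]}(U^i).$$

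Give the term $(k,i)$ a label $c=(c_1,\dots,c_s)$ as follows. If $k_j=0$, let $c_j=*$. Otherwise let $c_j$ be the first $k_j-1$ digits of coordinate $j$ of the $i$th unscrambled point. The label determines $k$. Let $W_c$ be the sum of the terms with label $c$.

If $c_j=*$, then $W_c$ does not depend on the permutations of coordinate $j$. Otherwise it depends only on those attached to prefixes of $c_j$, including $c_j$ itself. It also has mean zero given all permutations except $\pi_{j,c_j}$, since $\varphi_{[k]}$ averages to zero over digit $k_j$ of $u_j$.

Order the possible values of $c_j$ by length, with $*$ first. Any sum of the $W_c$, grouped by $c_j$, is then a martingale sum. Applying (3.1) in each coordinate in turn gives

$$\|N\mathcal E_N\varphi\|_p^2\le(p-1)^s\sum_c\|W_c\|_p^2.$$

The points with label $c$ lie in an elementary interval of volume at most $b^{s-|k|}\le b^{s+t-m}$. Their number $n_c$ is thus at most $b^{s+t}$. Also $\|W_c\|_p\le n_c\|\varphi_{[k]}\|_p$, and the numbers $n_c$ belonging to a given $k$ sum to $N$. This proves (3.5).

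Now let $\varphi\in\mathcal B$ and $v=\{j:k_j>0\}$. The component $\varphi_{[k]}$ is an average of mixed differences of $\varphi$ in the variables of $v$, with steps at most $b^{1-k_j}$. Each such difference is an integral of $\partial^v\varphi$ over a box. Hence $\sup|\varphi_{[k]}|\le b^{s-|k|}\|\varphi\|_{\mathcal B}$. Since $\sum_{|k|>m-t}b^{-2|k|}\le Cm^{s-1}N^{-2}$, the second assertion follows.

For (3.6) we first compute the variance, following [18]. By (3.5), the components with some $k_j=0$ contribute $o(\sigma_N^2)$. For the others, Owen's formula [17] gives the variance $N^{-1}\sum_k\Gamma_k\|\varphi_{[k]}\|_2^2$, where

$$\Gamma_k=\frac1N\sum_{i,i'}\prod_{j=1}^s\frac{b\,I^{ii'}_j(k_j)-I^{ii'}_j(k_j-1)}{b-1}.$$

Here $I_j^{ii'}(l)$ indicates that points $i$ and $i'$ share the first $l$ digits of coordinate $j$.

When $t=0$, an occupied elementary interval of volume $b^{-l}$ contains $\max\{b^{m-l},1\}$ points. Put $q:=|k|-s-m$ and expand the product. This gives

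$$\Gamma_k=\Gamma(q):=(b-1)^{-s}\sum_{r=0}^s\binom sr(-1)^{s-r}(b^r-b^{-q})_+ .$$

The function $\Gamma$ is bounded and vanishes for $q\le-s$. Summing geometric series,

$$\sum_q\Gamma(q)b^{-2q}=\Big(\frac{b^3-1}{b-1}\Big)^s\Big(\frac1{b^2-1}-\frac1{b^3-1}\Big)=\frac{(b^2+b+1)^{s-1}}{1-b^{-2}}.$$

In the representation by mixed differences, $\partial^{1:s}\varphi$ is nearly constant on each small box. Comparison with the function $u_1\cdots u_s$ therefore gives, as $\min_jk_j\to\infty$,

$$\|\varphi_{[k]}\|_2^2=b^{-2(m+q)}\Big[\Big(\frac{1-b^{-2}}{12}\Big)^s\|\partial^{1:s}\varphi\|_2^2+o(1)\Big].$$

For fixed $q$, the number of indices $k$ is asymptotic to $m^{s-1}/(s-1)!$. The fraction of them with $\min_jk_j$ below any fixed bound tends to zero. For all $q$, their number is at most $Cm^{s-1}(1+|q|)^{s-1}$. Dominated convergence in $q$ and (3.4) yield

$$\operatorname{Var}(\mathcal E_N\varphi)/\sigma_N^2\to\|\partial^{1:s}\varphi\|_2^2.$$

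Loh's theorem [11] states that, for scrambled $(0,m,s)$-nets with $b\ge\max\{s,2\}$, the standardized error of a smooth integrand with $\|\partial^{1:s}\varphi\|_2>0$ is asymptotically standard normal. We need it only for polynomials. With the variance limit, it proves (3.6) for every polynomial, the degenerate case being immediate. Polynomials are dense in $\mathcal B$ by Bernstein approximation. The bound $\|\mathcal E_N\varphi\|_2\le C\sigma_N\|\varphi\|_{\mathcal B}$ then extends (3.6) to all of $\mathcal B$. $\square$

*Proof of Theorem 3.2.* Let $\psi:=\varphi_x-\varphi_y$. By A2, $\|\psi\|_1\le\mathbb E[L]\,\|x-y\|$. Given $u$ and $h\in(0,1]$, choose a subcube of $[0,1]^s$ of side $h$ that contains $u$. Let $\chi$ be a fixed smooth probability density, rescaled to have compact support inside this subcube. Integration by parts and D1 give

$$|\partial^v\psi(u)|\le\Big|\int\psi\,\partial^v\chi\Big|+Ch^\alpha\le Ch^{-2s}\|x-y\|+Ch^\alpha.$$

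Take $h=\min\{1,\|x-y\|^{1/(2s+\alpha)}\}$. Then $\|\varphi_x-\varphi_y\|_{\mathcal B}\le C\|x-y\|^\beta$ with $\beta=\alpha/(2s+\alpha)$.

By Lemma 3.3, A1 holds, and B1 holds on all of $X$ for this $\beta$ and every $p\ge2$. Choose $p>n/\beta$ and apply Theorem 2.1 with $d=n$. Apply it once more to the integrand $G-g$, which has the same error process and has solution set $X$. This gives tightness in $C(X)$. Part 2 follows from (3.6) and the Cramér–Wold device. $\square$

In [8], smoothness is imposed only at optimal solutions. That is not enough for continuous decisions, even in the convex case. Take $s=1$, $b=2$, $t=0$, $X=[-1,1]$, $\xi$ uniform on $[0,1]$, and

$$G(x,\xi)=x^2+2x\,w(\xi)+\xi,\qquad w:=\sum_{k\ge1}(k+1)^{-2}r_k,$$

with the digit signs $r_k$ of Section 2.2. Then $x^*=0$, the function $G(x^*,\xi)=\xi$ is smooth, and $\hat\nu_N=\hat g_N(0)-(\mathcal E_Nw)^2$.

The first $m$ digits of the sample are balanced, and all later digits are independent. So $\mathcal E_Nw$ is a Rademacher series whose variance has order $m^{-3}N^{-1}$. By the Paley–Zygmund inequality, its square exceeds half this variance with probability at least $1/12$. The rate $N^{-3/2}$ therefore fails.

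## 4. Two-stage stochastic programs

Let $X$ be a polytope, and let

$$G(x,\xi)=c^\top x+Q(h-Tx),\qquad Q(z):=\inf\{q^\top y:Wy\le z,\ y\ge0\}.$$

Assume that $\xi=(h,T)$ has finite second moments and that $Q$ is finite everywhere. By linear programming duality, $Q(z)=\max_k\langle v^k,z\rangle$ for finitely many vectors $v^k$. Thus C2 holds, and A2 holds with $L=\|c\|+\|T\|\max_k\|v^k\|$.

### 4.1. LHS results

Case (b) of Theorem 3.1 applies to every such problem. The corresponding limit law in [8] requires finite support and a unique solution. Neither condition is needed.

### 4.2. QMC results

These integrands generally violate D1. Theorem 2.4 nevertheless reduces the optimal value to a pointwise estimator. In this subsection $\Psi$ applies the inverse marginal distribution functions coordinatewise.

**THEOREM 4.1.** *In the setting above, suppose that $T$ is deterministic and that $\xi=h\in\mathbb R^s$ has independent components. Suppose that $g(x)-\nu^*\ge c_0\|x-x^*\|^2$ on $X$ for some $x^*\in S^*$ and $c_0>0$. Then, for scrambled $(t,m,s)$-nets with fixed $b$ and $t$,*

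$$\hat\nu_N=\hat g_N(x^*)+O_P(N^{-1-1/s}).$$

*Proof.* Let $v(z)$ be the maximizer of $\langle v^k,z\rangle$ with the least index. Integration along a segment gives

$$\varphi_x-\varphi_y=c^\top(x-y)-\int_0^1\psi_\lambda\,d\lambda,$$

where

$$\psi_\lambda(u):=\big\langle v\big(\Psi(u)-Ty-\lambda T(x-y)\big),\,T(x-y)\big\rangle.$$

We have $|\psi_\lambda|\le C\|x-y\|$. Moreover, $\psi_\lambda$ is determined by the signs of a bounded number of functions of the form $\langle v^k-v^l,\Psi(u)\rangle-\text{const}$. Each of these is monotone in every coordinate.

We count boundary cells, as He and Wang [5] do for discontinuous integrands. Divide the cube into $H^s$ congruent open cells, where $H=b^{\lfloor(m-t)/s\rfloor}$. Fix one of the monotone functions, and reflect coordinates so that it is nondecreasing. The cells form at most $sH^{s-1}$ diagonal chains. Along each chain, the sign is nonconstant on at most two cells.

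Hence $\psi_\lambda$ lies within $L^2$ distance $C\|x-y\|H^{-1/2}$ of a function that is constant on cells. Such a function has no Haar components with $|k|>m-t$. Orthogonality, (3.5) and Minkowski's inequality give

$$\|Z_N(x)-Z_N(y)\|_2\le C\|x-y\|\,N^{-1/2-1/(2s)}.$$

Now let $\sigma_N\to0$ be any sequence with $\sigma_NN^{1+1/s}\to\infty$. If $g(x_N)-\nu^*=O(\sigma_N)$, then $\|x_N-x^*\|=O(\sigma_N^{1/2})$. The last display then gives B2, and (3.5) gives A1. By Theorem 2.4, $\hat\nu_N-\hat g_N(x^*)=o_P(\sigma_N)$. Since this holds for every such sequence, the assertion follows. $\square$

Under these hypotheses, any limit law for $\hat g_N(x^*)$ at a scale of larger order than $N^{-1-1/s}$ is inherited by $\hat\nu_N$. This includes the scale $N^{-1}$ seen in the experiments of [8]. We do not prove a pointwise CLT for these nonsmooth integrands.

## 5. Conclusions

For Lipschitz problems, pointwise limit laws pass to optimal values when $\beta p>d$. They can fail to do so when $\beta p\le d$, for every objective with a unique minimizer that attains the exponent $d$. For convex integrands, Assumption B2 suffices. Scrambled nets supply all moments under Assumption D1. As a result, the RQMC limit theorem of [8] extends to continuous, nonconvex problems with several solutions.

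One borderline case is not settled here. It occurs when $\varepsilon^{\beta p}\mathcal N(\varepsilon)$ tends to zero but Assumption C1 fails for every $d<\beta p$.
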